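# Wavelet Deconvolution: A Short Proof of the Thresholding Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fan and Koo showed that hard thresholding of wavelet coefficients deconvolves a density at the minimax rate, within a logarithmic factor. Their theorem concerns errors that are ordinary smooth of order $s$ and balls of the Besov space $B_{\sigma pq}$ with $1\le p\le2$, $\sigma>1/p$, and $\sigma p>(2-p)(s+1/2)$. We derive their upper bound, for the same estimator and with the same power of the logarithm, from Bessel's inequality and an elementary inequality for the hyperbolic cosine. The proof uses no fourth moments, tail probabilities, or empirical process theory. It also removes the assumptions that $s\ge2$ and that the density has compact support. Short proofs are given for the companion results on linear estimators and minimax lower bounds; for $p=1$, the lower bounds require a ball of radius greater than one. The adaptive bound is proved for compactly supported densities and sufficiently regular wavelets when $\sigma p>(2-p)(s+1/2)$, and is shown to fail in general when this inequality is reversed.**

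***Index Terms*—Besov spaces, deconvolution, linear estimators, minimax estimation, oracle inequality, thresholding.**

## I. Introduction

Measurements are often recorded with an additive error whose law is known. In the deconvolution model, one observes independent copies $Y_1,\ldots,Y_n$ of
$$Y=X+\varepsilon,$$
where $X$ and $\varepsilon$ are independent with densities $f$ and $f_\varepsilon$. The data thus have density $g=f*f_\varepsilon$, and the aim is to recover $f$.

The attainable accuracy is governed by the decay of the characteristic function of $\varepsilon$ [8]. Wavelet estimators were analyzed over Sobolev classes in [16] and over Besov classes by Fan and Koo [9]. The main theorem of the latter paper, [9, Theorem 7], bounds the risk of hard thresholding for ordinary smooth errors. Combined with the lower bounds given there, it shows that thresholding is nearly minimax and, when $p<2$, better than every linear method.

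The proof in [9] follows [6]. It separates the coefficients into four classes, applies the inequalities of Rosenthal and Bernstein, and obtains the logarithmic exponent from the optimal recovery results of [7]. The four classes can be avoided by a deterministic bound on the thresholding error, as in Delyon and Juditsky [5]. The shortest treatments of the random part that we know combine a moment bound with a large-deviation bound; see [3], [11]. This gives the same remainder for every coefficient of a level, so the coefficients must then be counted.

In deconvolution on the line, however, a level generally has infinitely many noisy coefficients, even if $f$ has compact support. Bigot [2] avoids this by working with periodized Meyer wavelets. Lounici and Nickl [12], who study uniform loss with band-limited wavelets, control all translates by entropy bounds and Talagrand's inequality. For direct observations, countable families are handled in [18], [19] with random thresholds, piecewise constant analyzing wavelets, and a model selection argument.

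Our approach is to make the remainder for each coefficient proportional to its own variance. Let $\xi$ be the error in an empirical coefficient and let $v$ be its variance. For suitable $t$,
$$\boldsymbol E\cosh(t\xi)-1\le t^2v\,e^{t^2v}.$$
The function $\cosh x-1$ is quadratic near zero and exponential at infinity. This one estimate therefore replaces the moment bound, the large-deviation bound, and the step that joins them. The counting of coefficients disappears as well, because the variances at a level are summable by Bessel's inequality. What remains is to sum geometric series.

The tools themselves are familiar. The bound on $\boldsymbol Ee^{t\xi}$ is the first step in the usual proof of Bernstein's inequality, the hyperbolic cosine is a known device in exponential inequalities [17], and periodization is standard in wavelet theory [4]. The deterministic step is of the type used in [5]. Our contribution is their combination in Lemmas 1 and 4. For the lower bounds, we use a heavy-tailed base density and Plancherel's identity as in [8], [13], and Assouad's argument [1]. For linear estimators, we borrow from regression [15], [20] the idea of placing a spike where the estimator has small variance.

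Section II contains notation, conditions, and the variance bound. Sections III and IV treat linear and nonlinear estimators, and Section V treats adaptation. Theorems and conditions are numbered as in [9]. **The proof of the main result, Theorem 7, consists of Sections II-E and IV-D, together with the elementary bounds (2) and (3).** The other proofs are included to make the comparison with linear estimators self-contained.

## II. Preliminary

### A. Notation

We write $h_{j,k}(x)=2^{j/2}h(2^jx-k)$, $\hat h(t)=\int e^{itx}h(x)\,dx$, and $\Phi_\varepsilon(t)=\boldsymbol Ee^{it\varepsilon}$. Variance is denoted by $\boldsymbol V$. The risk of an estimator over a class $D$ is
$$R(f^\star,D)=\sup_{f\in D}\big\{\boldsymbol E_f\|f^\star-f\|_2^2\big\}^{1/2}.$$
Positive constants $c,C$ may depend on the wavelets, the error law, the parameters of the class, and the constants implicit in $\asymp$. They do not depend on $n,f,j,k$. We take $n\ge2$ large enough for the resolution levels of the estimators to be positive.

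### B. Wavelets

Let $\phi$ be a real orthonormal scaling function with $\int\phi=1$, and let $\psi$ be the associated real wavelet. For each $j_0$,
$$f=\sum_k\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j\ge j_0}\sum_k\beta_{j,k}\psi_{j,k}$$
is an orthonormal expansion. Sums in $k$ run over $\boldsymbol Z$ unless stated otherwise. Our wavelets are bounded and either compactly supported or rapidly decreasing, so that
$$\sup_x\sum_k(1+|x-k|)^2\big(|\phi(x-k)|+|\psi(x-k)|\big)<\infty.\tag{1}$$

For lower bounds only, we need three standard facts [4], [14]: $\sum_k\phi(x-k)=1$; $\int\psi=0$; and $\int x^m\psi(x)\,dx=0$ for $0\le m<r$ when $\psi\in\mathcal C^r$ has compact support.

### C. Besov Spaces

Throughout the paper, $1\le p,q\le\infty$ and $\sigma>1/p$. Put $\sigma'=\sigma+1/2-1/p$ and
$$\|f\|_{\sigma pq}=\|\alpha_{0\cdot}\|_p+\Big\{\sum_{j\ge0}\big(2^{\sigma'j}\|\beta_{j\cdot}\|_p\big)^q\Big\}^{1/q},$$
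with a supremum when $q=\infty$. Let $D_{\sigma pq}(M)$ be the set of densities with $\|f\|_{\sigma pq}\le M$, and let $D_{\sigma pq}(M,S)$ consist of those supported in $[-S,S]$.

There is a constant $B=B(\sigma,p,M)$ such that every $f\in D_{\sigma pq}(M)$ satisfies
$$\|\beta_{j\cdot}\|_p\le M2^{-\sigma'j},\qquad \|g\|_\infty\le\|f\|_\infty\le B.\tag{2}$$
Indeed, by (1), the scaling part of $f$ at level $0$ is bounded by $CM$, and its $j$th wavelet level by $CM2^{-(\sigma-1/p)j}$. If $p\le2$, then $\|\beta_{j\cdot}\|_2\le\|\beta_{j\cdot}\|_p$, whence
$$\sum_{j\ge J}\|\beta_{j\cdot}\|_2^2\le C2^{-2\sigma'J}.\tag{3}$$

### D. Technical Conditions

We list only those conditions of [9], or parts of them, that are used. For ordinary smooth errors of order $s\ge0$, they are as follows.

- **(A1)** $\phi$ and $\psi$ have compact support.
- **(A2)** $\phi,\psi\in\mathcal C^r$ for an integer $r\ge s+2$.
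- **(B2)** $|\Phi_\varepsilon(t)|\ge c(1+|t|)^{-s}$.
- **(B3)** $|\Phi_\varepsilon^{(m)}(t)|\le C(1+|t|)^{-s-m}$ for $m=0,1$.

For supersmooth errors, let $s,\lambda>0$ and let $s_0,s_1$ be real.

- **(A4)** $\hat\phi$ vanishes outside $\{|t|\le4\pi/3\}$, and $\hat\psi$ outside $\{2\pi/3\le|t|\le8\pi/3\}$.
- **(A5)** $\phi$ and $\psi$ decrease faster than every power.
- **(C1)** $|\Phi_\varepsilon(t)|\le C(1+|t|)^{s_1}\exp(-|t|^s/\lambda)$.
- **(C2)** $\boldsymbol P(|\varepsilon-x|\le|x|^{\bar\alpha})=O(|x|^{-(a-\bar\alpha)})$ as $|x|\to\infty$, where $0<\bar\alpha<1$ and $a>1+\bar\alpha$.
- **(C3)** $|\Phi_\varepsilon(t)|\ge c(1+|t|)^{s_0}\exp(-|t|^s/\lambda)$.

### E. Empirical Coefficients

For $h=\phi$ or $\psi$ and $j\ge0$, set
$$w_j(t)=\frac{\hat h(-t)}{\Phi_\varepsilon(2^jt)},\qquad L_j=2\sup_t(1+|t|)^2|w_j(t)|.$$
When $L_j<\infty$, define the real functions
$$u_{j,k}(y)=\frac{2^{j/2}}{2\pi}\int e^{it(2^jy-k)}w_j(t)\,dt.\tag{4}$$
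The empirical coefficients of [9] are the averages $n^{-1}\sum_mu_{j,k}(Y_m)$. They are denoted by $\hat\alpha_{j,k}$ when $h=\phi$ and by $\hat\beta_{j,k}$ when $h=\psi$. They are unbiased, since Fourier inversion gives $\boldsymbol Eu_{j,k}(x+\varepsilon)=h_{j,k}(x)$. Let $v_{j,k}$ denote their variances.

*Lemma 1:* If $L_j<\infty$, then for every $y$,
$$\sum_ku_{j,k}(y)^2\le2^jL_j^2.\tag{5}$$
Consequently, for $f\in D_{\sigma pq}(M)$,
$$\sum_kv_{j,k}\le\frac{2^jL_j^2}{n},\qquad v_{j,k}\le\frac{BL_j^2}{n}.\tag{6}$$

*Proof:* By (4), the numbers $2^{-j/2}u_{j,k}(y)$ are the Fourier coefficients of the $2\pi$-periodic function
$$W(t)=\sum_{l\in\boldsymbol Z}e^{i(t+2\pi l)2^jy}\,w_j(t+2\pi l).$$
Since $\sum_l(1+|t+2\pi l|)^{-2}\le2$, we have $|W|\le L_j$. Thus (5) follows from Bessel's inequality.

Integrating (5) against $g$ gives the first bound in (6). Integrating it over $[0,2^{-j}]$ gives $\int u_{j,k}^2\le L_j^2$, because $u_{j,k}(y)=u_{j,0}(y-k2^{-j})$. As $g\le B$, the second bound follows. □

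Under (A1) and (A2), integration by parts gives $|\hat h(t)|\le C(1+|t|)^{-s-2}$. If (B2) also holds, there is therefore a constant $A\ge1$ such that, for both choices of $h$,
$$L_j\le A2^{sj}.\tag{7}$$

## III. Linear Wavelet Deconvolution Estimator

### A. Linear Estimators

Let $\mathcal C_L$ be the class of estimators of the form $\sum_{m=1}^nT_m(Y_m,x)$ with measurable $T_m$. It contains
$$f^\star_{n,j_0}=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}.$$
The lower bounds require the following condition.

- **(M)** Either $p>1$ or $M>1$.

This condition is not stated in [9], but it excludes only degenerate classes. Every density has $\sum_k\alpha_{0,k}=1$. Hence $D_{\sigma1q}(M)$ is empty for $M<1$, and for $M=1$ its members have all $\beta_{j,k}=0$.

### B. Ordinary Smooth Case

*Theorem 1:* Let $p\le2$, and assume (M), (A1), (A2), and (B3). Then every $f^\star\in\mathcal C_L$ satisfies
$$R(f^\star,D_{\sigma pq}(M))\ge cn^{-\sigma'/(2\sigma'+2s+1)}.$$

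*Theorem 2:* Let $p\le2$, and assume (A1), (A2), and (B2). If $2^{j_0}\asymp n^{1/(2\sigma'+2s+1)}$, then
$$R(f^\star_{n,j_0},D_{\sigma pq}(M))\le Cn^{-\sigma'/(2\sigma'+2s+1)}.$$

### C. Supersmooth Case

*Theorem 3:* Let $p\le2$, and assume (M), (A4), (A5), (C1), and (C2). Then every $f^\star\in\mathcal C_L$ satisfies
$$R(f^\star,D_{\sigma pq}(M))\ge c(\log n)^{-\sigma'/s}.$$

*Theorem 4:* Let $p\le2$, and assume (A4), (A5), and (C3). If $j_0$ is the largest integer with $(4\pi2^{j_0}/3)^s\le(\lambda/4)\log n$, then
$$R(f^\star_{n,j_0},D_{\sigma pq}(M))\le C(\log n)^{-\sigma'/s}.$$

### D. Proof of Theorems 1 and 3

The next two lemmas serve all four minimax lower bounds. We shall use the inequality
$$1+|x|\le2(1+|2^jx-k|),\qquad 0\le k<2^j.\tag{8}$$

*Lemma 2:* Under (M), there are a constant $c_0\in(0,1]$ and a density $f_0\asymp(1+x^2)^{-1}$, orthogonal to all $\psi_{j,k}$ with $j\ge0$, that have the following property. If $j\ge0$ and $\|\theta\|_p\le c_02^{-\sigma'j}$, then
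$$f_\theta=f_0+\sum_{0\le k<2^j}\theta_k\psi_{j,k}$$
belongs to $D_{\sigma pq}(M)$ and satisfies $|f_\theta-f_0|\le f_0/2$.

*Proof:* For $N\ge1$, let $b(x)$ be the multiple of $(N^2+x^2)^{-1}$ with $\sum_kb(k)=1$. Put $f_0=\sum_kb(k)\phi_{0,k}$, so that $\int f_0=1$. We have
$$\Big|\frac{b(k)}{b(x)}-1\Big|=\frac{|x^2-k^2|}{N^2+k^2}\le\frac{(1+|x-k|)^2}{N}.$$
By (1) and $\sum_k\phi(x-k)=1$, it follows that $|f_0/b-1|\le C/N$. Also, $\|f_0\|_{\sigma pq}\le b(0)^{1-1/p}$ and $b(0)\le2/N$. By (M), we can fix $N$ so that $f_0\asymp b$ and $\|f_0\|_{\sigma pq}<M$.

From (1) and (8),
$$\sum_{0\le k<2^j}|\psi_{j,k}|\le C2^{j/2}f_0.\tag{9}$$
Thus $|f_\theta-f_0|\le Cc_0f_0$, since $\sigma'>1/2$. Moreover, $\int f_\theta=1$ and $\|f_\theta\|_{\sigma pq}\le\|f_0\|_{\sigma pq}+c_0$. It remains to take $c_0$ small. □

Write $g_\theta=f_\theta*f_\varepsilon$ and
$$I_j=\max_{0\le k<2^j}\int\frac{(\psi_{j,k}*f_\varepsilon)^2}{g_0}.$$

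*Lemma 3:* a) Under (A1), (A2), and (B3), $I_j\le C2^{-2sj}$.

b) Under (A4), (A5), (C1), and (C2), $I_j\le C\exp(-c2^{sj})$.

*Proof:* Since $1+(y-\varepsilon)^2\le2(1+y^2)(1+\varepsilon^2)$, we have $g_0(y)\ge c/(1+y^2)$.

a) We can write $\psi_{j,k}*f_\varepsilon=G_{j,k}$, where $\hat G(t)=\hat\psi(t)\Phi_\varepsilon(2^jt)$. By (8), Plancherel's identity, and (B3),
$$\begin{aligned}
I_j&\le C\int(1+z^2)G(z)^2\,dz\le C\int\big(|\hat G|^2+|\hat G'|^2\big)\\
&\le C2^{-2sj}\int|t|^{-2s}\big\{(1+t^{-2})|\hat\psi(t)|^2+|\hat\psi'(t)|^2\big\}\,dt.
\end{aligned}$$
The last integral is finite. At infinity, use $\hat\psi,\hat\psi'\in L^2$. Near zero, the vanishing moments give $\hat\psi(t)=O(|t|^r)$ and $\hat\psi'(t)=O(|t|^{r-1})$.

b) By (A4) and (C1), $\|\psi_{j,k}*f_\varepsilon\|_2^2\le C\exp(-2^{sj}/\lambda)$. Summing (C2) over integers $x$ gives $\boldsymbol P(|\varepsilon|>\rho)\le C\rho^{-(a-\bar\alpha-1)}$ for $\rho\ge1$. Hence $\int_{|y|>\rho}g_0\le C\rho^{-\nu}$ for some $\nu>0$. By (9), $|\psi_{j,k}*f_\varepsilon|\le C2^{j/2}g_0$. Splitting the integral in $I_j$ at $|y|=\rho$, we obtain
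$$I_j\le C\rho^2\exp(-2^{sj}/\lambda)+C2^j\rho^{-\nu}.$$
Take $\rho=\exp\{2^{sj}/(4\lambda)\}$. □

For each fixed $\gamma>0$, Lemma 3 provides a level $j\ge0$ such that
$$nI_j\le2^{(2\gamma+1)j},\qquad
2^j\le\begin{cases}Cn^{1/(2\gamma+2s+1)}&\text{in case a)},\\ C(\log n)^{1/s}&\text{in case b)}.\end{cases}\tag{10}$$

To prove Theorems 1 and 3, take this level with $\gamma=\sigma'$. Let $f^\star\in\mathcal C_L$ have finite risk $R$. By Fubini's theorem, after moving nonrandom functions between the summands, we may suppose that $T_m(y,\cdot)\in L^2$ for almost every $y$.

Put $b_k=\int f^\star\psi_{j,k}$. Under $f_0$, we have $\sum_k\boldsymbol E_0b_k^2\le R^2$. Hence some $k$ with $0\le k<2^j$ satisfies $\boldsymbol E_0b_k^2\le2^{-j}R^2$. Let $\eta=c_02^{-\sigma'j}$, and let $\boldsymbol E_1$ refer to the density $f_0+\eta\psi_{j,k}$.

By linearity, $b_k=\sum_mU_m(Y_m)$ for some functions $U_m$. Independence gives $\sum_m\boldsymbol V_0U_m=\boldsymbol V_0b_k$. Two applications of the Cauchy–Schwarz inequality and (10) now yield
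$$\begin{aligned}
|\boldsymbol E_1b_k-\boldsymbol E_0b_k|&=\eta\,\Big|\sum_m\int(U_m-\boldsymbol E_0U_m)(\psi_{j,k}*f_\varepsilon)\Big|\\
&\le\eta\sum_m(I_j\boldsymbol V_0U_m)^{1/2}\le\eta\,(nI_j2^{-j})^{1/2}R\le R.
\end{aligned}$$
Since $|\boldsymbol E_0b_k|\le R$ and $|\boldsymbol E_1b_k-\eta|\le R$, we conclude that $3R\ge c_02^{-\sigma'j}$. Both theorems follow from (10). □

### E. Proof of Theorems 2 and 4

By Parseval's identity, (3), and (6) with $h=\phi$,
$$\boldsymbol E_f\|f^\star_{n,j_0}-f\|_2^2\le2^{j_0}L_{j_0}^2/n+C2^{-2\sigma'j_0}.$$
Theorem 2 follows from (7). In Theorem 4, conditions (A4) and (C3) give $L_{j_0}\le C2^{|s_0|j_0}n^{1/4}$, while $2^{j_0}\asymp(\log n)^{1/s}$. The second term then dominates and has the required order. □

## IV. Nonlinear Wavelet Deconvolution Estimator

Set
$$\kappa=2\sigma+2s+1,\qquad\alpha=\sigma/\kappa.$$

### A. Minimax Lower Bound

*Theorem 5:* Under (M), (A1), (A2), and (B3), every estimator satisfies
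$$R(f^\star,D_{\sigma pq}(M))\ge cn^{-\alpha}.$$

*Theorem 6:* Under (M), (A4), (A5), (C1), and (C2), every estimator satisfies
$$R(f^\star,D_{\sigma pq}(M))\ge c(\log n)^{-\sigma/s}.$$

### B. Thresholding Wavelet Estimator

For $T>0$, define $\tau_j$ by $2\tau_j=T2^{sj}\sqrt{j/n}$. The estimator of [9] is
$$f^\star_{TW}=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\,\mathbf 1\{|\hat\beta_{j,k}|>2\tau_j\}\,\psi_{j,k},$$
where
$$2^{j_0}\asymp\big(n(\log n)^{(2-p)/p}\big)^{1/\kappa},\qquad2^{j_1}\asymp n^{\alpha/\sigma'}.\tag{11}$$
For $p\le2$, let
$$\delta=p\sigma'-(2-p)s=\sigma p-(2-p)(s+1/2).$$
The hypothesis $s<p\sigma'/(2-p)$ of [9] is the condition $\delta>0$.

***Theorem 7:*** Let $1\le p\le2$, $1\le q\le\infty$, $\sigma>1/p$, and $\delta>0$. Assume (A1), (A2), and (B2). There are constants $C$ and $T_0$ such that, for every $T\ge T_0$,
$$R(f^\star_{TW},D_{\sigma pq}(M))\le CT^{1-p/2}\,n^{-\alpha}(\log n)^{(1-\delta/(\sigma p))\alpha}.$$

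Since $D_{\sigma pq}(M,S)\subset D_{\sigma pq}(M)$, this contains [9, Theorem 7], where $s\ge2$ is also assumed. The dependence of the constant on $T$ is not displayed there, but some dependence is unavoidable when $p<2$; see Section V. If $S$ is known, one may discard the basis functions whose supports miss $[-S,S]$. This cannot increase the loss, so that version of the estimator is covered too.

### C. Proof of Theorems 5 and 6

Take $j$ from (10) with $\gamma=\sigma$, and put $\eta=(c_0/3)2^{-(\sigma+1/2)j}$. Lemma 2 applies to every $\theta\in\{-\eta,\eta\}^{2^j}$. If $\theta$ and $\theta'$ differ only in coordinate $k$, then
$$\int(g_{\theta'}-g_\theta)^2/g_\theta\le8\eta^2I_j\le1/n.$$
The corresponding joint densities $P,P'$ of the sample therefore satisfy
$$\Big(\int|P'-P|\Big)^2\le\int\frac{(P'-P)^2}{P}\le(1+1/n)^n-1\le e-1,$$
so that $\int\min(P,P')\ge1/3$.

For $b_k=\int f^\star\psi_{j,k}$, we have $(b_k-\eta)^2+(b_k+\eta)^2\ge2\eta^2$. Hence
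$$\boldsymbol E_\theta(b_k-\theta_k)^2+\boldsymbol E_{\theta'}(b_k-\theta'_k)^2\ge2\eta^2/3.$$
Averaging over $\theta$ and summing over $k$ shows that the squared risk is at least $2^j\eta^2/3=c2^{-2\sigma j}$. Now apply (10). □

### D. Proof of Theorem 7

We first bound the risk for a single coefficient.

*Lemma 4:* Let $t,\tau>0$. Let $\xi$ be a finite sum of independent centered variables $Z_m$ with $t|Z_m|\le1$, and put $v=\boldsymbol V\xi$. For real $\beta$, set $\tilde\beta=(\beta+\xi)\mathbf 1\{|\beta+\xi|>2\tau\}$. Then
$$\boldsymbol E(\tilde\beta-\beta)^2\le9\min(\beta^2,\tau^2)+72\,v\exp(t^2v-t\tau/2).$$

*Proof:* We always have $|\tilde\beta-\beta|\le|\xi|+2\tau$. This is at most $3|\xi|$ if $|\xi|>\tau$, and at most $3\tau$ otherwise. If both $|\xi|\le\tau$ and $|\beta|\le\tau$, then $\tilde\beta=0$. Hence
$$(\tilde\beta-\beta)^2\le9\min(\beta^2,\tau^2)+9\xi^2e^{t(|\xi|-\tau)/2}.$$
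Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\boldsymbol Ee^{\pm t\xi}\le e^{t^2v}$. Also,
$$\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{|x|/2}/8.$$
Therefore
$$\boldsymbol E\,\xi^2e^{t|\xi|/2}\le8t^{-2}\big(e^{t^2v}-1\big)\le8ve^{t^2v},$$
and the lemma follows. □

Let $f\in D_{\sigma pq}(M)$. As $\alpha<1/2<\sigma'$, there is a constant $K\ge1$ with $j_12^{j_1}\le K^2n$. For $j_0\le j\le j_1$, apply Lemma 4 to $\xi=\hat\beta_{j,k}-\beta_{j,k}$, with
$$Z_m=\frac{u_{j,k}(Y_m)-\beta_{j,k}}{n},\qquad\tau=\tau_j,\qquad t=\frac{\sqrt{nj}}{2AK2^{sj}}.$$
By (5) and (7), $|Z_m|\le2A2^{(s+1/2)j}/n$, so $t|Z_m|\le1$. By (6) and (7), $t^2v_{j,k}\le Bj$. Finally, $t\tau_j/2=Tj/(8AK)$.

For $T\ge T_0:=8AK(B+2s+2)$, the exponential in Lemma 4 is thus at most $2^{-(2s+2)j}$. Since $\sum_kv_{j,k}\le A^22^{(2s+1)j}/n$, the remainders at level $j$ add up to at most $72A^22^{-j}/n$. Parseval's identity, with (6) for the scaling coefficients, gives
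$$\boldsymbol E_f\|f^\star_{TW}-f\|_2^2\le\frac{A^2\big(2^{(2s+1)j_0}+72\big)}{n}+9\sum_{j=j_0}^{j_1}\sum_k\min(\beta_{j,k}^2,\tau_j^2)+\sum_{j>j_1}\|\beta_{j\cdot}\|_2^2.\tag{12}$$

By (3) and (11), the last term is at most $Cn^{-2\alpha}$. For the middle term, use $\min(\beta^2,\tau^2)\le|\beta|^p\tau^{2-p}$, the bound (2), and $j\le C\log n$ to obtain
$$\sum_k\min(\beta_{j,k}^2,\tau_j^2)\le CT^{2-p}\Big(\frac{\log n}{n}\Big)^{1-p/2}2^{-\delta j}.\tag{13}$$
As $\delta>0$, the sum of these bounds over $j\ge j_0$ has the order of its first term. The identity $2s+1+\delta=p\kappa/2$ and (11) give
$$\Big(\frac{\log n}{n}\Big)^{1-p/2}2^{-\delta j_0}\asymp\frac{2^{(2s+1)j_0}}{n}\asymp n^{-2\alpha}(\log n)^{(2-p)(2s+1)/(p\kappa)}.$$
The last exponent equals $2\alpha(1-\delta/(\sigma p))$. Substituting in (12) and taking square roots proves Theorem 7. □

## V. Adaptation Results

Let $f^\star_{ATW}$ be the thresholding estimator with (11) replaced by
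$$2^{j_0}\asymp n^{1/(2r+2s+1)},\qquad2^{j_1}\asymp n/\log n.$$
These levels do not involve $\sigma$, $p$, or $q$.

*Theorem 8:* Assume (A1), (A2), (B2), and $1/p<\sigma<r$. If $p<2$, assume also that $\delta>0$. There is a constant $T_0$ such that, for each $T\ge T_0$ and some constant $C_T$,
$$R(f^\star_{ATW},D_{\sigma pq}(M,S))\le C_T(\log n/n)^\alpha.$$

*Proof:* The derivation of (12) applies to any $p$ and any levels with $j_12^{j_1}=O(n)$. At level $j$, at most $C2^j$ of the true coefficients $\beta_{j,k}$ are nonzero. For $p>2$, Hölder's inequality therefore gives $\|\beta_{j\cdot}\|_2\le C2^{-\sigma j}$. This is the coefficient bound for $p=2$, so in estimating the right side of (12) we may suppose that $p\le2$. In either case, $\sigma'>\alpha$.

The first and last terms of (12) are $O((\log n/n)^{2\alpha})$, because $r>\sigma$ and $\sigma'>\alpha$. For the middle term, choose $2^J\asymp(n/\log n)^{1/\kappa}$. Bound the inner sum by $C2^j\tau_j^2$ when $j<J$, and by (13) when $j\ge J$. The total is at most
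$$C_T\Big\{\frac{\log n}{n}2^{(2s+1)J}+\Big(\frac{\log n}{n}\Big)^{1-p/2}2^{-\delta J}\Big\},$$
and both terms in braces have order $(\log n/n)^{2\alpha}$. □

Theorem 8 of [9] is stated without a condition on $\delta$. That statement fails when $\delta<0$, in accordance with the change of rate found in [2], [10].

To see this, let $p<2$ and $1/p<\sigma<r$. Take an infinitely differentiable density $h$ supported in $[-S,S]$ with $h(0)>0$. The vanishing moments of $\psi$ give $\|h\|_{\sigma pq}<\infty$; let $M$ exceed this norm. For small $c$ and large $j$, both functions $h\pm c2^{-\sigma'j}\psi_{j,0}$ lie in $D_{\sigma pq}(M,S)$. One of them has
$$c2^{-\sigma'j}\le|\beta_{j,0}|\le M2^{-\sigma'j}.$$

Fix $T$ and choose $2^j\asymp n^{1/(2\sigma'+2s)}$. For large $n$, we have $|\beta_{j,0}|\le\tau_j$, and $j\ge j_0$ for both $f^\star_{TW}$ and $f^\star_{ATW}$. The estimate of $\beta_{j,0}$ is either zero or larger than $2\tau_j$ in modulus. For every sample, both estimators thus have $L^2$ error at least
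$$|\beta_{j,0}|\ge cn^{-\sigma'/(2\sigma'+2s)},\qquad\text{where}\quad\frac{\sigma'}{2\sigma'+2s}=\alpha+\frac{\delta}{p\kappa(2\sigma'+2s)}.$$
When $\delta<0$, this exceeds $n^{-\alpha}$ by a power of $n$. An example is given by double exponential errors ($s=2$) with $p=1$ and $\sigma=2$. Hence neither Theorem 7 nor Theorem 8 extends to $\delta<0$. We make no claim about the boundary case $\delta=0$.

The same densities, with $j=j_0$ and $T\to\infty$ for fixed $n$, force an error of at least $c2^{-\sigma'j_0}$. Since $\sigma'<\sigma$ for $p<2$, this explains why the bound in Theorem 7 must depend on $T$.
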